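# Optimal control of the bidomain system: First-order conditions for general ionic models, and Pontryagin's principle with state constraints for piecewise continuous conductivities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bidomain equations in a three-dimensional Lipschitz domain, with bounded extracellular controls acting in the tissue or on its boundary and an objective of quadratic growth. For bounded measurable conductivities, we prove Pontryagin's principle for three classical ionic models with square integrable initial values. For the same conductivities, convex control sets and an arbitrary $C^1$ ionic model, we prove the variational inequality at every bounded weak local minimizer. For piecewise continuous conductivities and an initial potential in $W^{1,p}$, $p>3$, both conditions hold at bounded minimizers for every $C^1$ model, even under pointwise constraints on the transmembrane potential. The last result rests on a new Hölder estimate for the bidomain system.

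## 1. Introduction.

This paper deals with necessary optimality conditions for the electrical stimulation of cardiac tissue. It extends the main theorem of [Kunisch/Wagner 13] to general ionic models, pointwise state constraints and nonconvex control sets, in the three settings described below.

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain, $T>0$ and $\Omega_T=\Omega\times(0,T)$. We consider the system

$$\partial_t\Phi_{tr}+I_{ion}(\Phi_{tr},W)-\operatorname{div}\big(M_i\nabla(\Phi_{tr}+\Phi_e)\big)=0\quad\text{in }\Omega_T;\tag{1.1}$$

$$-\operatorname{div}\big(M_i\nabla\Phi_{tr}+(M_i+M_e)\nabla\Phi_e\big)=\mathbb 1_{\Omega_{con}}I_e\quad\text{in }\Omega_T;\tag{1.2}$$

$$\partial_tW+G(\Phi_{tr},W)=0\quad\text{in }\Omega_T;\tag{1.3}$$

$$\mathfrak n^{\mathrm T}M_i\nabla(\Phi_{tr}+\Phi_e)=0,\qquad \mathfrak n^{\mathrm T}M_e\nabla\Phi_e=\mathbb 1_{\Gamma_{con}}I_e\quad\text{on }\partial\Omega\times(0,T);\tag{1.4}$$

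$$\Phi_{tr}(\cdot,0)=\Phi_0,\qquad W(\cdot,0)=W_0.\tag{1.5}$$

Here $\Phi_{tr}$ and $\Phi_e$ are the transmembrane and extracellular potentials, $M_i$ and $M_e$ are the conductivity tensors, and $W\in\mathbb R^m$ collects the gating and concentration variables. The stimulus $I_e$ acts on an open set $\Omega_{con}\subseteq\Omega$ and on a measurable set $\Gamma_{con}\subseteq\partial\Omega$ of electrodes. Either set may be empty. Let $\mathfrak m$ be the volume measure on $\Omega_{con}$ plus the surface measure on $\Gamma_{con}$. The control problem is

$$\text{(P)}\quad F=\int_{\Omega_T}r(x,t,\Phi_{tr},\Phi_e,W)\,dx\,dt+\frac\mu2\int_0^T\!\!\int I_e^2\,d\mathfrak m\,dt\longrightarrow\inf!\tag{1.6}$$

subject to (1.1) – (1.5) and

$$I_e(t)\in\mathrm U\ \text{ for a. a. }t,\qquad g\big(x,t,\Phi_{tr}(x,t)\big)\leqslant0\ \text{ for all }(x,t)\in\mathrm S.\tag{1.7}$$

The set $\mathrm U\subset L^\infty(\mathfrak m)$ is bounded and consists of currents with zero mean. It may, for example, be a finite set of electrode configurations. The set $\mathrm S\subseteq\overline{\Omega_T}$ is compact, and $r$ has quadratic growth. We distinguish three cases.

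- **Case I.** The conductivities are bounded and measurable. The ionic model is the FitzHugh-Nagumo, Rogers-McCulloch or linearized Aliev-Panfilov model. The initial values lie in $L^2(\Omega)$, all weak solutions are admitted, and $\mathrm S=\emptyset$.
- **Case II.** The conductivities are bounded and measurable. The functions $I_{ion}$ and $G$ are arbitrary of class $C^1$, with no growth or sign condition. Only bounded solutions are admitted, and $\mathrm S=\emptyset$.
- **Case III.** The conductivities are piecewise continuous or, more generally, satisfy Definition 2.2. The ionic model is as in Case II, $\Phi_0\in W^{1,p}(\Omega)$ with $p>3$, and $W_0\in L^\infty(\Omega)$. Only bounded solutions are admitted, and $\mathrm S$ is arbitrary.

In Case III, boundedness is automatic for the three classical models and for models of Hodgkin-Huxley type (Theorem 2.9).

The main result is Theorem 5.2. It provides a number $\lambda_0\geqslant0$ and a measure $\nu\geqslant0$ on $\mathrm S$, not both zero, and an adjoint state $(P_1,P_2,P_3)$. If $\mathrm U$ is convex, then in all three cases a weak local minimizer satisfies

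$$\int\big(\lambda_0\mu\hat I_e(t)-P_2(t)\big)\big(J-\hat I_e(t)\big)\,d\mathfrak m\geqslant0\quad\forall J\in\mathrm U\tag{1.8}$$

for almost all $t$. In Cases I and III, and for arbitrary $\mathrm U$, a local minimizer in the sense of Pontryagin satisfies for almost all $t$

$$\lambda_0\Big(\frac\mu2\int\big(J^2-\hat I_e(t)^2\big)\,d\mathfrak m+\mathcal E(t,J)\Big)-\int P_2(t)\big(J-\hat I_e(t)\big)\,d\mathfrak m\geqslant0\quad\forall J\in\mathrm U.\tag{1.9}$$

The term $\mathcal E$ is a nonlocal Weierstrass excess. It appears because $\Phi_e$ responds to the control without delay, and it cannot be omitted (Example 5.4).

The closest earlier result is [Kunisch/Wagner 13], Theorem 5.2. It gives (1.8) in integrated form within Case I, for distributed controls, one particular convex set $\mathrm U$ and $W_0\in L^4(\Omega)$, provided that the derivatives of $r$ at the minimizer lie in $L^4[(0,T),L^2(\Omega)]$. The underlying regularity analysis was corrected in [Kunisch/Wagner 14], for the same three models. Boundary stimulation is studied in [Chamakuri/Kunisch/Plank 13] and [Bendahmane/Chamakuri/Comte/Ainseba 16], and a physiological model is treated computationally in [Chamakuri/Kunisch/Plank 15]. We know of no earlier proof, for the bidomain system, of Pontryagin's principle or of optimality conditions with pointwise state constraints.

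The obstacle is the boundedness of perturbed states. The system has no maximum principle. Moreover, when the conductivities jump, eliminating $\Phi_e$ turns even a smooth stimulus into a distributional source. The $L^\infty$-theory of [Giga/Kajiwara 18] needs a $C^2$ boundary, $C^1$ conductivities and a compatibility condition for the conormals. In Case III, we overcome this obstacle by the Hölder estimate of Theorem 2.4, 2). In Case II, we use special variations whose response is bounded for all measurable conductivities.

Several ideas are borrowed. The bidomain operator comes from [Bourgault/Coudière/Pierre 09]. Bounding $\Phi_{tr}$ through elliptic estimates for the two potentials goes back to [Veneroni 09]. The compactness argument in Lemma 2.5 follows [Avellaneda/Lin 87], and a different blow-up argument for the resolvent is used in [Giga/Kajiwara 18]. Rapidly switching controls and measure multipliers are classical, see [Warga 72] and [Casas 97]. For differential-algebraic equations, the failure of the usual maximum condition was observed in [de Pinho/Vinter 97].

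Section 2 contains the estimates for the state equations. In Section 3, we formulate (P) and vary a feasible process. Section 4 treats the adjoint system, and Section 5 the optimality conditions.

**Notations.**

We put $V=W^{1,2}(\Omega)$ and write $V_0$ for its subspace of functions with zero mean. For a Banach space $E$, the symbols $L^q(E)$ and $C(E)$ stand for $L^q[(0,T),E]$ and $C^0[[0,T],E]$. By $L^q$ alone we mean $L^q(\Omega)$, with norm $\|\cdot\|_q$. A prime marks a time derivative or a conjugate exponent. We fix $p\in(3,6]$ and set $Y=(W^{1,p'}(\Omega))^*$, so that $L^2\hookrightarrow Y\hookrightarrow V^*$. The constant $C$ may change from line to line.

## 2. Weak solutions of the bidomain system.

### a) The reduced system.

**Assumptions 2.1. (Basic assumptions on the data)** *The set $\Omega\subset\mathbb R^3$ is a bounded Lipschitz domain. The matrices $M_i$, $M_e$ are measurable and symmetric, with $\mu_1|\xi|^2\leqslant\xi^{\mathrm T}M_j(x)\xi\leqslant\mu_2|\xi|^2$ for $j\in\{i,e\}$ and some $\mu_1,\mu_2>0$.*

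These assumptions hold throughout. The next property is required only where stated.

**Definition 2.2. (Scale-compact conductivities)** *Extend $M_i$, $M_e$ by zero outside $\Omega$. They are called scale-compact if the functions $x\mapsto M_j(x_0+\ell x)$, with $x_0\in\overline\Omega$ and $0<\ell\leqslant1$, form a precompact subset of $L^1_{loc}(\mathbb R^3)$.*

Piecewise continuous conductivities have this property. By this we mean that $\Omega$ is, up to a null set, a finite disjoint union of Lipschitz domains on each of which $M_i$, $M_e$ are uniformly continuous. Indeed, the rescalings of a bounded uniformly continuous function are equicontinuous, and those of the characteristic function of a Lipschitz domain are bounded in $BV_{loc}$.

Define $A_j\colon V\to V^*$ by $\langle A_ju,\psi\rangle=\int_\Omega\nabla\psi^{\mathrm T}M_j\nabla u\,dx$. For $h\in V^*$, let $Kh\in V_0$ solve $\langle(A_i+A_e)Kh,\chi\rangle=\langle h,\chi\rangle$ for all $\chi\in V_0$. The operator $K$ and the bidomain operator $A=A_i-A_iKA_i$ are symmetric. For $v\in V$, the functions $u_e=K(h-A_iv)$ and $u_i=v+u_e$ satisfy

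$$A_iu_i=Av+A_iKh,\qquad A_iu_i+A_eu_e=h-\langle h,1\rangle/|\Omega|.\tag{2.1}$$

For $h=0$, this gives $\langle Av,v\rangle=\langle A_iu_i,u_i\rangle+\langle A_eu_e,u_e\rangle\geqslant\frac{\mu_1}2\|\nabla v\|_2^2$.

We identify a current $J\in L^2(\mathfrak m)$ with the functional $\psi\mapsto\int J\psi\,d\mathfrak m$. By the trace theorem, this maps $L^2(\mathfrak m)$ continuously into $V^*$ and $L^4(\mathfrak m)$ continuously into $Y$. All stimuli below satisfy $\langle I_e(t),1\rangle=0$. With the normalization $\Phi_e(t)\in V_0$, the weak form of (1.1) – (1.4) is

$$\Phi_{tr}'+A\Phi_{tr}+I_{ion}(\Phi_{tr},W)=-A_iKI_e,\qquad W'+G(\Phi_{tr},W)=0,\qquad\Phi_e=K(I_e-A_i\Phi_{tr}).\tag{2.2}$$

For $f,h\in L^2(V^*)$, let $\mathcal L(f,h)\in L^2(V)\cap W^{1,2}(V^*)$ be the solution $v$ of

$$v'+Av=f-A_iKh,\qquad v(0)=0.\tag{2.3}$$

### b) Ionic models.

We write $y=(\Phi_{tr},W)$ and $N=(I_{ion},G)$. The *classical models* have $m=1$ and constants $0<a<1$ and $b,\varepsilon,\kappa>0$:

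| Model | $I_{ion}(\varphi,w)$ | $G(\varphi,w)$ |
|---|---|---|
| FitzHugh-Nagumo ($b=1$) | $\varphi(\varphi-a)(\varphi-1)+w$ | $\varepsilon w-\varepsilon\kappa\varphi$ |
| Rogers-McCulloch | $b\varphi(\varphi-a)(\varphi-1)+\varphi w$ | $\varepsilon w-\varepsilon\kappa\varphi$ |
| linearized Aliev-Panfilov | $b\varphi(\varphi-a)(\varphi-1)+\varphi w$ | $\varepsilon w-\varepsilon\kappa((a+1)\varphi-\varphi^2)$ |

A *general model* is any $C^1$ map $N\colon\mathcal O\to\mathbb R^{1+m}$ on an open set $\mathcal O\subseteq\mathbb R^{1+m}$. Two subclasses with $\mathcal O=\mathbb R^{1+m}$ will be used. A *Lipschitz model* has a bounded derivative $DN$. A model is of *Hodgkin-Huxley type* if

- $G_j=(w_j-w_j^\infty(\varphi))/\tau_j(\varphi)$ with $0\leqslant w_j^\infty\leqslant1$ and $\tau_j>0$, and
- $|I_{ion}|\leqslant C(1+|\varphi|)$ on $\mathbb R\times[0,1]^m$.

For such models we always assume that $W_0$ has values in $[0,1]^m$.

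**Definition 2.3. (Weak and bounded solutions)** *A weak solution satisfies (2.2) and (1.5) with $\Phi_{tr}\in C(L^2)\cap L^2(V)$ and $W\in C(L^2)$. For the classical models, $\Phi_{tr}\in L^4(\Omega_T)$ is required as well. For a general model, a bounded solution is a weak solution for which $y$ lies almost everywhere in a compact subset of $\mathcal O$.*

### c) Hölder estimates for the linear system.

**Theorem 2.4. (Continuity of the transmembrane potential)** *There are $\beta>0$ and $q\in(2,\infty)$, depending only on $\Omega$, $\mu_1$, $\mu_2$ and $p$, with the following properties.*

*1) The map $f\mapsto\mathcal L(f,0)$ is bounded from $L^q(L^2)$ into $L^\infty(C^{\beta}(\overline\Omega))$, and compact into $C(\overline{\Omega_T})$.*

*2) If the conductivities are scale-compact, then $\mathcal L$ is bounded from $L^q(Y)\times L^q(Y)$ into $L^\infty(C^{\beta}(\overline\Omega))$, and compact into $C(\overline{\Omega_T})$.*

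**Proof.** • **Step 1.** *Local coordinates and the scalar estimate.* Write $x=(\tilde x,x_3)$. For an $L$-Lipschitz function $\gamma\colon\mathbb R^2\to\mathbb R$ with $\gamma(0)\leqslant0$, put

$$Z_\rho=\{|\tilde x|<\rho,\ |x_3|<(L+1)\rho\},\qquad D_\rho=\{x\in Z_\rho\mid x_3>\gamma(\tilde x)\}.$$

The set $D_\rho$ is a bi-Lipschitz image of $Z_\rho$, with constants depending only on $L$. Hence Sobolev, Poincaré and extension estimates hold uniformly in $\gamma$.

There are $L$ and $\ell_0\leqslant1$ such that, for each $x_0\in\overline\Omega$ and after one of finitely many rotations, $(\Omega-x_0)\cap Z_{\ell_0}$ has the form $D_{\ell_0}$. Dilating $Z_\ell$ to $Z_1$, where $\ell\leqslant\ell_0$, produces a set $D_1$ with two conductivities on it. We call these data a *zoom*.

We use the De Giorgi-Nash theorem in the following form. Let $M$ be real and symmetric with eigenvalues in $[\mu_1,2\mu_2]$. Let $u\in W^{1,2}(D_1)$ satisfy

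$$\int_{D_1}\nabla\psi^{\mathrm T}M\nabla u\,dx=\int_{D_1}(\mathsf a\psi+\mathsf b\cdot\nabla\psi)\,dx\quad\forall\psi\in C_c^\infty(Z_1).$$

Then, with $\alpha_0\in(0,\frac12]$ and $C$ depending only on $L,\mu_1,\mu_2,p$,

$$[u]_{C^{\alpha_0}(D_{1/2})}\leqslant C\big(\|\nabla u\|_{L^2(D_1)}+\|\mathsf a\|_{L^2(D_1)}+\|\mathsf b\|_{L^p(D_1)}\big).\tag{2.4}$$

This is [Gilbarg/Trudinger 01], Theorem 8.24, after flattening and even reflection as in [Nittka 11]. It applies to complex functions by taking real and imaginary parts. Every element of $Y$ is represented by a pair $(\mathsf a,\mathsf b)\in L^p$ of comparable norm. A covering argument therefore gives

$$\|u\|_{C^{\alpha_0}(\overline\Omega)}\leqslant C\big(\|u\|_V+\|A_ju\|_Y\big).\tag{2.5}$$

Set $\alpha=\min(\alpha_0/2,\,1-3/p)$ and $\Sigma=\{\lambda\in\mathbb C\setminus\{0\}\mid|\arg\lambda|\leqslant3\pi/4\}$.

• **Step 2.** *Decay of the energy, uniformly in $\lambda$.*

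**Lemma 2.5.** *For scale-compact conductivities, there is $\delta\in(0,\frac12)$ with the following property. Take any zoom and any $\lambda\in\Sigma$. Let $u_i,u_e\in W^{1,2}(D_1,\mathbb C)$ and $v=u_i-u_e$ satisfy*

$$\int_{D_1}\big(\nabla\psi^{\mathrm T}M_j\nabla u_j\pm\lambda v\psi\big)\,dx=\int_{D_1}(\mathsf a_j\psi+\mathsf b_j\cdot\nabla\psi)\,dx\quad\forall\psi\in C_c^\infty(Z_1),\tag{2.6}$$

*with the sign $+$ for $j=i$ and $-$ for $j=e$, and with $\|\mathsf a_j\|_{L^p}+\|\mathsf b_j\|_{L^p}\leqslant\delta$. Put*

$$E(\rho)=\int_{D_\rho}\big(|\nabla u_i|^2+|\nabla u_e|^2+|\lambda||v|^2\big)\,dx.$$

*If $E(1)\leqslant1$, then $E(\rho)\leqslant\rho^{1+2\alpha}$ for some $\rho\in[\delta,\frac12]$.*

**Proof.** Let $\rho\leqslant\frac14$, and let $\zeta$ be a standard cut-off function for $Z_\rho\subset Z_{2\rho}$. Testing (2.6) with $\zeta^2\,\overline{(u_j-c_j)}$, where $c_j\in\mathbb C$, gives

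$$\int_{D_\rho}|\nabla u_j|^2\leqslant C\Big(\rho^{-2}\int_{D_{2\rho}}|u_j-c_j|^2+\rho^2\|\lambda v\|_{L^2(D_1)}^2+\delta^2\Big).\tag{2.7}$$

If $c_i=c_e=c$, we can instead add the two tested equations. The coupling terms then combine to $\lambda\int\zeta^2|v|^2$. For $\lambda\in\Sigma$ and $s_1,s_2\geqslant0$, we have $|\lambda s_1+s_2|\geqslant\cos(3\pi/8)(|\lambda|s_1+s_2)$. Hence

$$E(\rho)\leqslant C\Big(\rho^{-2}\sum_j\int_{D_{2\rho}}|u_j-c|^2+\delta^2\Big).\tag{2.8}$$

Suppose that the lemma fails for each $\delta=1/n$. Then there are zooms, numbers $\lambda_n$ and solutions with $E^n(1)\leqslant1$ and $E^n(\rho)>\rho^{1+2\alpha}$ for all $\rho\in[1/n,1/2]$. We show that, along a subsequence,

$$\limsup_{n\to\infty}E^n(\rho)\leqslant C\rho^{1+2\alpha_0}\quad\text{for all }\rho\leqslant\tfrac14,\tag{2.9}$$

with $C$ independent of $\rho$. Since $\alpha<\alpha_0$, this is a contradiction for small $\rho$.

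*Assume first that $\lambda_n$ is bounded.* Then $\|\lambda_nv^n\|_{L^2}^2\leqslant|\lambda_n|$ is bounded. So (2.4) bounds $[u_j^n]_{C^{\alpha_0}(D^n_{1/2})}$. Inequality (2.7) with $c_j=u_j^n(0)$ gives (2.9) for the gradient terms. Also, $|\lambda_n|^{1/2}v^n$ is bounded in $W^{1,2}(D^n_1)$, hence in $L^6$. By Hölder's inequality, $|\lambda_n|\int_{D_\rho^n}|v^n|^2\leqslant C\rho^2$. As $\alpha_0\leqslant\frac12$, (2.9) follows.

*Otherwise, we may assume that $|\lambda_n|\to\infty$.* Then $\|v^n\|_{L^2}\to0$. Subtract the mean value of $u_e^n$ from both potentials, and extend them to bounded sequences in $W^{1,2}(Z_1)$. We may assume $\gamma^n\geqslant-L-1$. Along a subsequence,

- $\gamma^n\to\gamma^\infty$ uniformly on $\{|\tilde x|\leqslant1\}$;
- $u_j^n$ converges weakly in $W^{1,2}(Z_1)$ and strongly in $L^2(Z_1)$;
- the zero extensions of $M_j^n$ converge to some $M_j^\infty$ almost everywhere and in $L^2(Z_1)$.

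The last statement is the only use of scale-compactness. The matrices $M_j^\infty$ vanish outside $D_1^\infty$ and obey the ellipticity bounds inside. On $D_1^\infty$, the two limit potentials coincide with one function $u$.

In the sum of the equations (2.6), the terms with $\lambda_n$ cancel. Passing to the limit in this sum, we obtain

$$\int_{D_1^\infty}\nabla\psi^{\mathrm T}(M_i^\infty+M_e^\infty)\nabla u\,dx=0\quad\forall\psi\in C_c^\infty(Z_1).$$

This is a scalar equation with real coefficients. By (2.4), $|u-u(0)|\leqslant C\rho^{\alpha_0}$ on $D_{2\rho}^\infty$. Now (2.8) with $c=u(0)$ and the strong convergence in $L^2$ give (2.9). ∎

• **Step 3.** *The resolvent estimate.* Let $\lambda\in\Sigma$ with $|\lambda|\geqslant1$, and let $v=(\lambda+A)^{-1}(f-A_iKh)$ for time-independent $f,h$. In Part 1), put $h=0$ and $\mathsf d=\|f\|_2$. In Part 2), put $\mathsf d=\|f\|_Y+\|h\|_Y$. The potentials from (2.1) satisfy

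$$A_iu_i+\lambda v=f,\qquad A_eu_e-\lambda v=h-\langle h,1\rangle/|\Omega|-f.\tag{2.10}$$

Testing the resolvent equation with $\bar v$ gives

$$|\lambda|^{1/2}\|v\|_2+\|u_i\|_V+\|u_e\|_V\leqslant C\mathsf d.\tag{2.11}$$

We claim that

$$\|v\|_{C^\alpha(\overline\Omega)}\leqslant C\mathsf d.\tag{2.12}$$

In Part 1), $A$ is self-adjoint and nonnegative in $L^2$, so $\|\lambda v\|_2\leqslant C\|f\|_2$. The claim follows from (2.5) and (2.10).

In Part 2), fix $x_0\in\overline\Omega$ and define $E(\ell)$, $\ell\leqslant\ell_0$, in the coordinates of Step 1. By linearity and (2.11), it suffices to treat a fixed small value of $\mathsf d$. We choose it so that $E(\ell_0)\leqslant\ell_0^{1+2\alpha}$ and so that the data in (2.10) have $L^p$-representations of norm at most $\delta$.

The functions $\ell^{-\alpha}u_j(\ell x)$ solve (2.6) for a zoom, with $\ell^2\lambda\in\Sigma$ in place of $\lambda$. Their data have norm at most $\ell^{1-\alpha-3/p}\delta\leqslant\delta$. Their energy on $D_\rho$ is $\ell^{-1-2\alpha}E(\ell\rho)$. Lemma 2.5 thus yields, by induction, radii $\ell_{n+1}\in[\delta\ell_n,\ell_n/2]$ with $E(\ell_n)\leqslant\ell_n^{1+2\alpha}$. Therefore $E(\ell)\leqslant(\ell/\delta)^{1+2\alpha}$ for all $\ell\leqslant\ell_0$, uniformly in $x_0$. Poincaré's inequality and Campanato's characterization of Hölder spaces give (2.12).

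• **Step 4.** *Conclusion.* We have the interpolation inequality

$$\|v\|_{C^{\alpha/2}}\leqslant C\|v\|_2^{\vartheta}\|v\|_{C^\alpha}^{1-\vartheta},\qquad\vartheta=\alpha/(2\alpha+3).$$

With $\beta=\alpha/2$ and $\sigma=\vartheta/2$, the estimates (2.11) and (2.12) imply $\|v\|_{C^\beta}\leqslant C|\lambda|^{-\sigma}\mathsf d$. The operator $-A$ generates an analytic semigroup on $V^*$. For $0<t\leqslant T$, integrate $e^{\lambda t}(\lambda+A)^{-1}$ along the boundary of $\{\lambda\in\Sigma\mid|\lambda|\geqslant T/t\}$. This gives

$$\|e^{-tA}(f-A_iKh)\|_{C^\beta}\leqslant Ct^{\sigma-1}\mathsf d.$$

For time-dependent data and $q>1/\sigma$, Duhamel's formula and Hölder's inequality yield the bound in $L^\infty(C^\beta)$. The solutions are also bounded in $W^{1,2}(V^*)$. Since $C^\beta(\overline\Omega)$ is compactly imbedded in $C(\overline\Omega)\subset V^*$, they are precompact in $C(\overline{\Omega_T})$ by [Simon 87], Corollary 4. ∎

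### d) Existence, uniqueness and stability of weak solutions.

For the classical models, the linearized equations have unbounded coefficients. We handle them with a standard truncation argument. Equations with terms in $L^1(\Omega_T)$ are tested with functions from $V\cap L^\infty$.

**Lemma 2.6. (Chain rule)** *Let $z\in L^2(V)$ and $z'=f+f_0$, where $f\in L^2(V^*)$ and $f_0,\,f_0z\in L^1(\Omega_T)$. Then $z\in C(L^2)$, and $\|z\|_2^2$ is absolutely continuous with*

$$\tfrac12\tfrac d{dt}\|z\|_2^2=\langle f,z\rangle+\int_\Omega f_0z\,dx.$$

**Proof.** Reflect $z$ evenly at $0$ and $T$, and let $z_\epsilon$ be its mollification in time. Let $\Theta_n$ be the function with $\Theta_n(0)=0$ and derivative $\dot\Theta_n(\xi)=\max(-n,\min(\xi,n))$. For $u\in C^1([0,T],V)$, we have $\frac d{dt}\int_\Omega\Theta_n(u)=\langle u',\dot\Theta_n(u)\rangle$.

Taking $n=1$ and $u=z_\epsilon-z_{\tilde\epsilon}$, we see that $\sup_t\int_\Omega\Theta_1(u)\to0$ as $\epsilon,\tilde\epsilon\to0$. So $z_\epsilon\to z$ in $C(L^1)$. Taking $u=z_\epsilon$ and letting $\epsilon\to0$, we obtain for all $t_1<t_2$

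$$\int_\Omega\Theta_n(z)\,dx\,\Big|_{t_1}^{t_2}=\int_{t_1}^{t_2}\Big(\langle f,\dot\Theta_n(z)\rangle+\int_\Omega f_0\,\dot\Theta_n(z)\,dx\Big)dt.$$

Monotone and dominated convergence give the asserted identity as $n\to\infty$. Continuity of $\|z\|_2$ and continuity in $L^1$ together imply continuity in $L^2$. ∎

Let $B$ be a measurable $(1+m)\times(1+m)$ matrix function on $\Omega_T$, split into blocks according to $(\varphi,w)$. Suppose that, with some $c>0$ and nonnegative functions $\varrho\in L^4(\Omega_T)$, $\varpi\in L^\infty(L^2)$,

$$\begin{gathered}\xi^{\mathrm T}B\xi\geqslant(c\varrho^2-C\varpi)\,\xi_1^2-C|\xi|^2\quad\forall\xi\in\mathbb R^{1+m},\\|B_{11}|\leqslant C(1+\varrho^2+\varpi),\qquad|B_{12}|+|B_{21}|\leqslant C(1+\varrho),\qquad|B_{22}|\leqslant C.\end{gathered}\tag{2.13}$$

**Lemma 2.7. (Linear systems)** *Assume (2.13), and let $f\in L^2(V^*)$, $k\in L^2(\Omega_T)^m$. Then*

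$$z'+Az+B_{11}z+B_{12}\omega=f,\qquad\omega'+B_{21}z+B_{22}\omega=k,\qquad z(0)=0,\quad\omega(0)=0\tag{2.14}$$

*has exactly one solution with $z\in L^2(V)$ and $\varrho z,\,|\omega|\in L^2(\Omega_T)$. It satisfies*

$$\begin{aligned}\|(z,\omega)\|_{C(L^2)}^2+\|z\|_{L^2(V)}^2+\|\varrho z\|_{L^2(\Omega_T)}^2&\leqslant C\sup_t\Big|\int_0^t\big(\langle f,z\rangle+\langle k,\omega\rangle\big)d\tau\Big|\\&\leqslant C\big(\|f\|_{L^2(V^*)}^2+\|k\|_{L^2(\Omega_T)}^2\big).\end{aligned}\tag{2.15}$$

**Proof.** We have $\int_\Omega\varpi z^2\leqslant\|\varpi\|_2\|z\|_4^2\leqslant C\|z\|_2^{1/2}\|z\|_V^{3/2}$. Hence Lemma 2.6 applies to every solution in the stated class, and $\omega'\in L^2(\Omega_T)^m$. Test (2.14) with $(z,\omega)$ and absorb the term with $\varpi$ by Young's inequality. Gronwall's lemma gives the first inequality in (2.15), and the second follows from the first. In particular, the solution is unique.

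For existence, multiply $B$ and $\varrho$ by the characteristic function of $\{|B|+\varrho\leqslant n\}$. This preserves (2.13). The resulting systems have bounded coefficients and are solved by the contraction principle. Their solutions obey (2.15) uniformly in $n$, and their matrices converge to $B$ in $L^2(\Omega_T)$. A weak limit therefore solves (2.14). It satisfies $\varrho z\in L^2(\Omega_T)$ by lower semicontinuity. ∎

**Theorem 2.8. (Weak solutions)** *Take a classical or a Lipschitz model, $\Phi_0,W_0\in L^2$ and $I_e\in L^2(V^*)$. Then there is exactly one weak solution. For bounded sets of stimuli, $y$ is bounded in $C(L^2)$ and $\Phi_{tr}$ is bounded in $L^2(V)\cap W^{1,4/3}(V^*)$. For classical models, $\Phi_{tr}$ is also bounded in $L^4(\Omega_T)$.*

*On such sets, the difference $(z,\omega)=y^1-y^2$ of two solutions obeys (2.15) with $f=-A_iK(I_e^1-I_e^2)$, $k=0$ and a uniform constant. Here $\varrho=|\Phi_{tr}^1|+|\Phi_{tr}^2|$ for classical models, and $\varrho=0$ for Lipschitz models.*

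**Proof.** For the classical models, existence is [Bourgault/Coudière/Pierre 09], Theorem 30. For Lipschitz models, it follows from the contraction principle. The bounds are obtained by testing with $y$. In the classical case, we use $y\cdot N(y)\geqslant c\varphi^4-C(1+|y|^2)$ and $L^{4/3}\subset V^*$.

The difference solves (2.14) with

$$B=\int_0^1DN\big(y^2+\tau(y^1-y^2)\big)\,d\tau.\tag{2.16}$$

For Lipschitz models, this matrix is bounded. For the classical models, Young's inequality gives

$$\xi^{\mathrm T}DN(\varphi,w)\,\xi\geqslant(b\varphi^2-|w|)\,\xi_1^2-C|\xi|^2.$$

Moreover, $\int_0^1(\varphi_2+\tau(\varphi_1-\varphi_2))^2d\tau\geqslant(\varphi_1^2+\varphi_2^2)/6$. So (2.13) holds with the stated $\varrho$ and $\varpi=|W^1|+|W^2|$. Finally, $\varrho z\in L^2(\Omega_T)$ because both potentials lie in $L^4(\Omega_T)$. Lemma 2.7 gives the estimate and uniqueness. ∎

Multiplying a general model by a cut-off function from $C_c^\infty(\mathcal O)$ produces a Lipschitz model. Hence bounded solutions are unique for every general model.

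### e) Bounded solutions.

**Theorem 2.9. (Global boundedness)** *Let the conductivities be scale-compact, $\Phi_0\in W^{1,p}(\Omega)$, $W_0\in L^\infty$ and $I_e\in L^\infty(Y)$.*

*1) Every bounded solution of a general model satisfies $\Phi_{tr}\in C(\overline{\Omega_T})$.*

*2) For the classical models and for models of Hodgkin-Huxley type, a bounded solution exists. Its bound is uniform for bounded sets of stimuli.*

**Proof.** The function $\Phi_{lin}=\Phi_0+\mathcal L(-A_i\Phi_0,\,I_e-A_i\Phi_0)$ solves (2.2) with $I_{ion}=0$. Since $A_i\Phi_0\in Y$, it is continuous by Theorem 2.4. Whenever $I_{ion}(y)\in L^\infty(L^2)$, the function

$$\Phi_{tr}=\Phi_{lin}-\mathcal L(I_{ion}(y),0)\tag{2.17}$$

is continuous as well. This proves 1).

*Classical models.* The gating equation gives $|W|\leqslant C(1+\int_0^T\Phi_{tr}^2\,dt)$. As $\Phi_{tr}\in L^2(L^6)$, we get $W\in L^\infty(L^3)$. The function $\xi=\Phi_{tr}-\Phi_{lin}$ solves

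$$\xi'+A\xi+b\xi^3=f,\qquad\xi(0)=0,\qquad|f|\leqslant C\big(1+\xi^2+|W|(1+|\xi|)\big).$$

Thus $f\in L^2(\Omega_T)$. This equation is the forced gradient flow in $L^2$ of the convex, lower semicontinuous functional $\mathcal J(\xi)=\frac12\langle A\xi,\xi\rangle+\frac b4\|\xi\|_4^4$. By [Brezis 73], Theorem 3.6, it has a strong solution with $\sup_t\mathcal J\leqslant\|f\|^2_{L^2(\Omega_T)}$. By monotonicity and Lemma 2.6, that solution equals $\xi$.

Hence $\Phi_{tr}\in L^\infty(L^6)$ and $I_{ion}(y)\in L^\infty(L^2)$. Now (2.17) bounds $\Phi_{tr}$, and the gating equation bounds $W$.

*Hodgkin-Huxley type.* Replace $N$ by the Lipschitz model $\zeta(w)N(\phi_n(\varphi),w)$. Here $0\leqslant\zeta\in C_c^\infty(\mathbb R^m)$ equals $1$ on $[0,1]^m$. The function $\phi_n$ is smooth and bounded with bounded derivative, satisfies $|\phi_n(\varphi)|\leqslant|\varphi|$, and is the identity on $[-n,n]$.

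The gating equations keep $W$ in $[0,1]^m$. So the modified ionic current is at most $C(1+|\Phi_{tr}|)$ in modulus. The energy estimate bounds it in $L^\infty(L^2)$, independently of $n$. By (2.17), $\Phi_{tr}$ is bounded independently of $n$. For large $n$, we have therefore solved the original system. ∎

## 3. The optimal control problem.

### a) Formulation of the problem within function spaces.

We write $\Xi=(\Phi_{tr},\Phi_e,W)$, and put $\mathrm X=L^2(V)\times L^2(V_0)\times L^2(\Omega_T)^m$ and $\mathrm H=L^2(\mathfrak m)$.

**Assumptions 3.1. (Data of the control problem)**

*1) The set $\mathrm U\subset L^\infty(\mathfrak m)$ is nonempty and bounded, and $\int J\,d\mathfrak m=0$ for all $J\in\mathrm U$. Further, $\mu\geqslant0$.*

*2) The integrand $r(x,t,\varphi,\eta,w)$ is measurable in $(x,t)$ and $C^1$ in $(\varphi,\eta,w)\in\mathbb R^{2+m}$, with $r(\cdot,0)\in L^1(\Omega_T)$. For some $r_0\in L^2(\Omega_T)$,*

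$$|r_\varphi|+|r_\eta|+|r_w|\leqslant r_0(x,t)+C(|\varphi|+|\eta|+|w|).$$

*3) The functions $g$ and $g_\varphi$ are continuous on $\mathrm S\times\mathbb R$.*

*4) One of the Cases I – III from Section 1 is specified.*

Let $\mathcal C$ be the set of measurable maps $I_e\colon(0,T)\to\mathrm H$ with values in $\mathrm U$ almost everywhere. It is bounded in $L^\infty(Y)$. A pair $(\Xi,I_e)$ is *feasible* if $I_e\in\mathcal C$, $\Xi$ is the corresponding weak solution (Case I) or bounded solution (Cases II, III), and (1.7) holds. By Theorem 2.9, 1), the state constraint is meaningful. The first summand of $F$ is denoted by $\mathcal R(\Xi)$. It is continuously differentiable on $L^2(\Omega_T)^{2+m}$.

**Theorem 3.2. (Existence of global minimizers)** *In Case III, take a classical model or one of Hodgkin-Huxley type. Let $\mathrm U$ be convex and closed in $\mathrm H$, and let $r$ be convex in $\eta$. If a feasible pair exists, then* (P) *has a global minimizer.*

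**Proof.** Along a minimizing sequence, we may assume $I_e^n\rightharpoonup\hat I_e\in\mathcal C$ in $L^2(\mathrm H)$. By Theorems 2.9 and 2.4 and by (2.17), a subsequence of $\Phi_{tr}^n$ converges uniformly, and weakly in $L^2(V)$. Then $W^n$ converges uniformly by Gronwall's lemma, and $\Phi_e^n$ converges weakly in $L^2(V)$. The limit is feasible.

Replacing $(\Phi_{tr}^n,W^n)$ by its limit changes $\mathcal R$ by $o(1)$. The remaining functional of $(\Phi_e,I_e)$ is convex and continuous, hence weakly lower semicontinuous. ∎

### b) Variations of a feasible process.

Fix a feasible pair $(\hat\Xi,\hat I_e)$. A hat on $r$, $g$ or their derivatives means evaluation along it.

In Cases II and III, choose $\delta_0>0$ such that the closed $\delta_0$-neighbourhood of the essential range of $\hat y$ lies in $\mathcal O$. Replace $N$ by a Lipschitz model that agrees with $N$ near this compact set. All states below refer to the modified model. Those with $\|y-\hat y\|_{L^\infty(\Omega_T)}\leqslant\delta_0$ are bounded solutions of the original one.

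Let $B=DN(\hat y)$. This matrix obeys (2.13), with $\varrho=|\hat\Phi_{tr}|$ in Case I and $\varrho=0$ otherwise. We define the linearized solution operator by

$$\mathcal S(f,h,k)=(z,z_e,\omega),\qquad z_e=K(h-A_iz),\tag{3.1}$$

where $(z,\omega)$ solves (2.14) with the right-hand sides $f-A_iKh$ and $k$.

A *variation* $\pi$ is a finite family of pairs $(\theta_l,J_l)$ with $J_l\in\mathrm U$, $0\leqslant\theta_l\in C_c^1(0,T)$ and $\sum_l\theta_l\leqslant1$. For $0<s\leqslant1$, put

$$h_l=J_l-\hat I_e,\qquad h=\sum_l\theta_lh_l,\qquad I_e^s=\hat I_e+sh,\qquad(z,z_e,\omega)=\mathcal S(0,h,0).\tag{3.2}$$

Let $\Xi^s$ be the state belonging to $I_e^s$. If $\mathrm U$ is convex, then $I_e^s\in\mathcal C$.

**Proposition 3.3. (Differentiability along variations)** *As $s\to0$, the quotients $(\Xi^s-\hat\Xi)/s$ converge weakly in $\mathrm X$ to $(z,z_e,\omega)$. In Cases II and III, $\|y^s-\hat y\|_{L^\infty(\Omega_T)}\leqslant Cs$. In Case III, $(\Phi_{tr}^s-\hat\Phi_{tr})/s\to z$ in $C(\overline{\Omega_T})$.*

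**Proof.** • **Step 1.** *Weak convergence.* The pair $(z_s,\omega_s)=(y^s-\hat y)/s$ solves (2.14) with right-hand sides $-A_iKh$ and $0$. Its matrix $B^s$ is given by (2.16). By Theorem 2.8, the pair is bounded in the norms of (2.15).

We claim that $B^s\to B$ in $L^2(\Omega_T)$. For Lipschitz models, this follows by dominated convergence. In Case I, it follows from $W^s\to\hat W$ in $L^2(\Omega_T)$ and

$$\|\Phi_{tr}^s-\hat\Phi_{tr}\|_{L^4(\Omega_T)}^2\leqslant s\,\big\|(|\Phi_{tr}^s|+|\hat\Phi_{tr}|)\,z_s\big\|_{L^2(\Omega_T)}\leqslant Cs.$$

Thus every weak limit point solves the linearized system and lies in the uniqueness class of Lemma 2.7. The formula for $\Phi_e$ in (2.2) gives the convergence of the remaining component.

• **Step 2.** *In Cases II and III, $\mathcal L(0,h)$ is bounded.* In Case III, this function is even continuous by Theorem 2.4, 2).

In Case II, it suffices to treat $h=\theta(J-\hat I_e)$. Let $v_J\in V_0$ solve $A_ev_J=-J$. It is bounded by (2.5). Since $K(J-A_iv_J)=-v_J$, identity (2.1) gives $Av_J=-A_iKJ$. Using the state equation for $\hat\Phi_{tr}$, we find

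$$\theta\,(v_J-\hat\Phi_{tr})=\mathcal L(f,h),\qquad f=\theta'\,(v_J-\hat\Phi_{tr})+\theta\,I_{ion}(\hat y).$$

Both the left-hand side and $f$ are bounded. By Theorem 2.4, 1), so is $\mathcal L(0,h)=\theta(v_J-\hat\Phi_{tr})-\mathcal L(f,0)$.

• **Step 3.** *Uniform estimates in Cases II and III.* We have

$$z_s=\mathcal L(0,h)-\mathcal L(B_{11}^sz_s+B_{12}^s\omega_s,\,0).$$

The argument of the last term is bounded in $L^\infty(L^2)$. So this term is precompact in $C(\overline{\Omega_T})$ by Theorem 2.4, 1). Hence $z_s$ is uniformly bounded, and in Case III it converges uniformly. Gronwall's lemma, applied for fixed $x$, bounds $\omega_s$. ∎

For nonconvex $\mathrm U$, we approximate $I_e^s$ by switching controls. Put

$$\mathfrak f(t;y,\Psi,J)=\int_\Omega r(x,t,\Phi_{tr},\Psi,W)\,dx+\frac\mu2\|J\|_{\mathrm H}^2,\qquad\Psi^s=\Phi_e^s-sKh=K(\hat I_e-A_i\Phi_{tr}^s),$$

and define

$$F^\sharp(s)=\int_0^T\Big(\mathfrak f(t;y^s,\Psi^s,\hat I_e)+s\sum_l\theta_l\big(\mathfrak f(t;y^s,\Psi^s+Kh_l,J_l)-\mathfrak f(t;y^s,\Psi^s,\hat I_e)\big)\Big)dt.\tag{3.3}$$

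**Proposition 3.4. (Switching controls)** *In Case I or III, fix $\pi$ and $s$. There are controls $I_e^n\in\mathcal C$ that differ from $\hat I_e$ on sets of times of measure at most $sT$ and satisfy*

$$\|\Xi^n-\hat\Xi\|_{\mathrm X}\leqslant C\sqrt s,\qquad F(\Xi^n,I_e^n)\to F^\sharp(s).$$

*The constant $C$ does not depend on $s$ or $n$. In Case III, $y^n\to y^s$ uniformly.*

**Proof.** Divide $(0,T)$ into $n$ equal intervals. In each interval $\Delta$, choose disjoint subintervals of lengths $s\int_\Delta\theta_l\,dt$. Let $E_l^n$ be the union of those with index $l$. Then $\chi_l^n=\mathbb 1_{E_l^n}-s\theta_l\to0$ weakly$^*$ in $L^\infty(0,T)$. Put $I_e^n=\hat I_e+\sum_l\mathbb 1_{E_l^n}h_l$. The bound $C\sqrt s$ follows from Theorem 2.8.

Let $z^n=\Phi_{tr}^n-\Phi_{tr}^s$ and $f_l=-A_iKh_l$. By Theorem 2.8 and the Aubin-Lions lemma, $z^n$ is bounded in $L^2(V)$ and precompact in $L^2(\Omega_T)$. Approximating $f_l$ in $L^2(V^*)$ by functions from $L^2(\Omega_T)$, we see that

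$$\big\{\mathbb 1_{(0,t)}\langle f_l,z^n\rangle\ \big|\ n\in\mathbb N,\ 0\leqslant t\leqslant T\big\}$$

is precompact in $L^1(0,T)$. Weak$^*$ convergence is uniform on precompact sets. Hence $\sup_t|\int_0^t\sum_l\chi_l^n\langle f_l,z^n\rangle\,d\tau|\to0$. The first inequality in (2.15) now gives $y^n\to y^s$ in $C(L^2)$ and $z^n\to0$ in $L^2(V)$.

Consequently, $\Psi^n=K(\hat I_e-A_i\Phi_{tr}^n)\to\Psi^s$ in $L^2(V)$, and $\Phi_e^n=\Psi^n+\sum_l\mathbb 1_{E_l^n}Kh_l$. So $F(\Xi^n,I_e^n)$ is given by (3.3) with $y^n,\Psi^n,\mathbb 1_{E_l^n}$ in place of $y^s,\Psi^s,s\theta_l$. The terms $\mathfrak f$ converge in $L^1(0,T)$, and therefore $F(\Xi^n,I_e^n)\to F^\sharp(s)$.

In Case III, $z^n=\mathcal L(I_{ion}(y^s)-I_{ion}(y^n),\,I_e^n-I_e^s)$ is precompact in $C(\overline{\Omega_T})$ by Theorem 2.4, 2). Thus it tends to zero uniformly. By Gronwall's lemma, so does $W^n-W^s$. ∎

## 4. The adjoint equations.

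### a) The adjoint system.

Let $\lambda_0\geqslant0$, and let $\nu$ be a finite Radon measure on $\mathrm S$. With $B=DN(\hat y)$, the adjoint system reads

$$\int_{\Omega_T}\Big(P_1\,\partial_t\psi+\nabla\psi^{\mathrm T}M_i\nabla(P_1+P_2)+(B_{11}P_1+B_{21}^{\mathrm T}P_3)\,\psi\Big)=-\lambda_0\int_{\Omega_T}\hat r_\varphi\psi-\int_{\mathrm S}\hat g_\varphi\psi\,d\nu;\tag{4.1}$$

$$\int_{\Omega_T}\nabla\chi^{\mathrm T}\big(M_i\nabla P_1+(M_i+M_e)\nabla P_2\big)=-\lambda_0\int_{\Omega_T}\hat r_\eta\chi,\qquad\int_\Omega P_2(t)\,dx=0;\tag{4.2}$$

$$\int_{\Omega_T}\Big(P_3\cdot\partial_t\omega+(B_{12}^{\mathrm T}P_1+B_{22}^{\mathrm T}P_3)\cdot\omega\Big)=-\lambda_0\int_{\Omega_T}\hat r_w\cdot\omega.\tag{4.3}$$

The test functions are smooth on $\overline{\Omega_T}$, with $\psi(\cdot,0)=0$, $\omega(\cdot,0)=0$ and $\int_\Omega\chi(t)\,dx=0$. For $\nu=0$, this is the adjoint system of [Kunisch/Wagner 13], including its terminal conditions.

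We also need the duality relation. For $(z,z_e,\omega)=\mathcal S(f,h,k)$, it reads

$$\lambda_0\,D\mathcal R(\hat\Xi)(z,z_e,\omega)+\int_{\mathrm S}\hat g_\varphi z\,d\nu=-\int_0^T\big(\langle f,P_1\rangle+\langle h,P_2\rangle+\langle k,P_3\rangle\big)\,dt.\tag{4.4}$$

### b) Existence and uniqueness of the adjoint state.

**Theorem 4.1. (The adjoint state)** *1) Let $\nu=0$. In each of the three cases, (4.1) – (4.3) has exactly one solution with*

$$P_1\in C(L^2)\cap L^2(V),\quad\varrho P_1\in L^2(\Omega_T),\quad P_2\in L^2(V_0),\quad P_3\in W^{1,2}(L^2).$$

*It satisfies (4.4) for all $f,h\in L^2(V^*)$ and $k\in L^2(\Omega_T)^m$.*

*2) In Case III, let $\nu$ be arbitrary. There is exactly one triple with*

$$P_1,P_2\in L^{q'}(W^{1,p'}(\Omega)),\qquad P_3\in L^2(\Omega_T)^m$$

*that satisfies (4.4) for all $f,h\in L^q(Y)$ and $k\in L^2(\Omega_T)^m$. This triple solves (4.1) – (4.3).*

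**Proof.** 1) Equation (4.2) means $P_2=-K(\lambda_0\hat r_\eta+A_iP_1)$. After reversal of time, the other two equations become (2.14) with the matrix $B^{\mathrm T}$ and the right-hand sides $\lambda_0(A_iK\hat r_\eta-\hat r_\varphi)$ and $-\lambda_0\hat r_w$. Conditions (2.13) are invariant under transposition. So Lemma 2.7 gives existence and uniqueness.

By (2.13), Lemma 2.6 applies to $z+P_1$ and $z-P_1$. We may therefore differentiate $\langle z,P_1\rangle+\langle\omega,P_3\rangle$, which vanishes at $t=0$ and $t=T$. The terms with $A$ and $B$ cancel, leaving

$$0=\int_0^T\Big(\langle f-A_iKh,P_1\rangle+\langle k,P_3\rangle+\lambda_0\langle\hat r_\varphi-A_iK\hat r_\eta,z\rangle+\lambda_0\langle\hat r_w,\omega\rangle\Big)dt.$$

By the symmetry of $K$ and $A_i$,

$$\langle h,P_2\rangle+\lambda_0\langle\hat r_\eta,z_e\rangle=-\langle A_iKh,P_1\rangle-\lambda_0\langle A_iK\hat r_\eta,z\rangle.$$

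Together, these identities give (4.4).

2) Here $B$ is bounded, and $z=\mathcal L(f-B_{11}z-B_{12}\omega,\,h)$. By (2.15) and Theorem 2.4, 2), the left-hand side of (4.4) is a bounded linear functional of $(f,h,k)\in L^q(Y)^2\times L^2(\Omega_T)^m$. Since $Y$ is reflexive, this functional is represented by exactly one triple in the stated spaces.

If $h(t)$ is a constant function for each $t$, then $\mathcal S(0,h,0)=0$. Hence $P_2$ has zero mean. Finally, a triple of test functions $(\psi,\chi,\omega)$ equals $\mathcal S(f,h,k)$ for

$$f=\psi'+A_i(\psi+\chi)+B_{11}\psi+B_{12}\omega,\quad h=A_i\psi+(A_i+A_e)\chi,\quad k=\omega'+B_{21}\psi+B_{22}\omega.$$

These data are admissible in (4.4), which then yields (4.1) – (4.3). ∎

By uniqueness, the two constructions agree when both apply.

## 5. Necessary optimality conditions.

### a) Statement of the theorems.

**Definition 5.1. (Local minimizers)** *A feasible pair $(\hat\Xi,\hat I_e)$ is a weak local minimizer if, for some $\epsilon>0$, it minimizes $F$ among the feasible pairs with*

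$$\|\Xi-\hat\Xi\|_{\mathrm X}\leqslant\epsilon\quad\text{and}\quad\|I_e-\hat I_e\|_{L^\infty(\mathrm H)}\leqslant\epsilon.$$

*It is a Pontryagin local minimizer if the same holds with the second condition replaced by $\big|\{t\mid I_e(t)\neq\hat I_e(t)\}\big|\leqslant\epsilon$.*

Global minimizers have both properties. With $\Psi=K(J-\hat I_e(t))$, the excess term in (1.9) is

$$\mathcal E(t,J)=\int_\Omega\Big(r(x,t,\hat\Phi_{tr},\hat\Phi_e+\Psi,\hat W)-\hat r-\hat r_\eta\Psi\Big)\,dx.\tag{5.1}$$

It vanishes if $r$ is affine in $\eta$.

**Theorem 5.2. (Necessary optimality conditions for (P))** *Let Assumptions 2.1 and 3.1 hold, and consider one of the following situations.*

*(a) The problem belongs to Case I, II or III, the set $\mathrm U$ is convex, and $(\hat\Xi,\hat I_e)$ is a weak local minimizer.*

*(b) The problem belongs to Case I or III, and $(\hat\Xi,\hat I_e)$ is a Pontryagin local minimizer.*

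*Then there are $\lambda_0\geqslant0$ and a finite Radon measure $\nu\geqslant0$ on $\mathrm S$, not both zero, with $\int_{\mathrm S}\hat g\,d\nu=0$, such that the adjoint state from Theorem 4.1 has the following property. For almost all $t\in(0,T)$, the variational inequality (1.8) holds in situation (a), and the minimum condition (1.9) holds in situation (b).*

*We may take $\lambda_0=1$ if $\mathrm S=\emptyset$. The same is true if there is $I_e\in\mathcal C$ such that the first component $z$ of $\mathcal S(0,I_e-\hat I_e,0)$ satisfies $\hat g+\hat g_\varphi z<0$ on $\mathrm S$.*

The problem of [Kunisch/Wagner 13] has $\Gamma_{con}=\emptyset$ and

$$\mathrm U=\{QJ\mid|J|\leqslant R\},\tag{5.2}$$

where $Q$ subtracts the mean value over $\Omega_{con}$. Corollary 5.4 of that paper gives spatial regularity of the optimal control when the bound in (5.2) is inactive. This restriction can be removed.

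**Corollary 5.3. (Regularity of optimal controls)** *In situation (a), let $\Gamma_{con}=\emptyset$, let $\mathrm U$ be given by (5.2), and let $\mu>0$, $\lambda_0=1$. For almost every $t$, there is a number $c(t)$ with*

$$\hat I_e(t)=Q\operatorname{Proj}_{[-R,R]}\big(P_2(t)/\mu-c(t)\big)\quad\text{on }\Omega_{con}.$$

*In particular, $|\nabla\hat I_e|\leqslant|\nabla P_2|/\mu$ there. If $\nu=0$, then $\hat I_e\in L^2(W^{1,2}(\Omega_{con}))$.*

**Example 5.4. (The excess term is needed)** Let $\Omega=\Omega_{con}=(0,\pi)^3$, $\Gamma_{con}=\mathrm S=\emptyset$, $M_i=M_e=\mathrm{Id}$, $N=0$ and $\mu=0$, with zero initial values. Let $J_0$ be the positive multiple of $\cos x_1$ with $\|J_0\|_2=1$. Take $\mathrm U=\{0,J_0\}$ and $r=\frac12(\eta-J_0/8)^2$.

For $I_e=\chi(t)J_0$ with $\chi\in\{0,1\}$, we find $\Phi_{tr}=-u(t)J_0$ and $\Phi_e=e(t)J_0$, where

$$u'+u/2=\chi/2,\qquad u(0)=0,\qquad e=(\chi+u)/2.$$

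Since $u\geqslant0$ and $\int u\,dt\leqslant\int\chi\,dt$, we have $e^2\geqslant\chi/4$ and $\int e\,dt\leqslant\int\chi\,dt$. The objective exceeds its value at $\chi=0$ by $\int(\frac12e^2-\frac18e)\,dt\geqslant0$. So $\hat I_e=0$ is a global minimizer.

On the other hand, (4.4) with $\lambda_0=1$ and $h=J_0$ gives $-\int_0^T\langle J_0,P_2\rangle\,dt=-\frac18\int_0^Te\,dt<0$, where $e$ belongs to $\chi=1$. Thus (1.9) would be false without $\mathcal E$.

**Remarks.** 1) In situation (a), Assumption 3.1, 2) serves only to make $\mathcal R$ Fréchet differentiable on $\mathrm X$ at $\hat\Xi$. The proof is unchanged if this is assumed instead, since Theorem 4.1 works equally for $\hat r_\varphi,\hat r_\eta\in L^2(V^*)$. Such differentiability is also used in [Kunisch/Wagner 13], (5.37). In this form, Case I contains their optimality system without the $L^4$-hypotheses on $W_0$ and on the derivatives of $r$. We do not claim their additional property $P_1\in L^4(V)$ under these weaker hypotheses.

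2) We do not decide whether Theorem 2.4, 2) holds for all bounded measurable conductivities. This is why state constraints are confined to Case III and why Case II covers only situation (a). For general models not covered by Theorem 2.9, boundedness of the minimizer is a hypothesis.

### b) Proof of the necessary optimality conditions.

**Proof of Theorem 5.2.** • **Step 1.** *The first variation of the objective.* Define

$$d(t,J)=\begin{cases}\mu\int\hat I_e(t)\,(J-\hat I_e(t))\,d\mathfrak m&\text{in situation (a)},\\[1mm]\frac\mu2\big(\|J\|_{\mathrm H}^2-\|\hat I_e(t)\|_{\mathrm H}^2\big)+\mathcal E(t,J)&\text{in situation (b)}.\end{cases}$$

For a variation $\pi$, with the notation (3.2), put $z_\pi=z$ and

$$\mathcal D(\pi)=D\mathcal R(\hat\Xi)(z,z_e,\omega)+\sum_l\int_0^T\theta_l(t)\,d(t,J_l)\,dt.$$

Let $F(s)=F(\Xi^s,I_e^s)$ in situation (a), and $F(s)=F^\sharp(s)$ in situation (b). We claim that

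$$\lim_{s\to0}\frac{F(s)-F(\hat\Xi,\hat I_e)}s=\mathcal D(\pi).\tag{5.3}$$

In situation (a), this follows from Proposition 3.3 and the Fréchet differentiability of $\mathcal R$.

In situation (b), we have $(\Psi^s-\hat\Phi_e)/s\rightharpoonup z_e-Kh$. So the first summand in (3.3) contributes $D\mathcal R(\hat\Xi)(z,z_e-Kh,\omega)$. By continuity, the second contributes

$$\sum_l\int_0^T\theta_l\big(\mathfrak f(t;\hat y,\hat\Phi_e+Kh_l,J_l)-\mathfrak f(t;\hat y,\hat\Phi_e,\hat I_e)\big)\,dt.$$

Since $Kh=\sum_l\theta_lKh_l$, definition (5.1) shows that the sum of the two contributions is $\mathcal D(\pi)$.

• **Step 2.** *No variation satisfies both $\mathcal D(\pi)<0$ and $\hat g+\hat g_\varphi z_\pi<0$ on $\mathrm S$.* Suppose that $\pi$ does. If $\mathrm S\neq\emptyset$, we are in Case III. Proposition 3.3 then gives, uniformly on $\mathrm S$,

$$g(\cdot,\Phi_{tr}^s)=(1-s)\,\hat g+s\,(\hat g+\hat g_\varphi z_\pi)+o(s).$$

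For all small $s$, we therefore have $\max_{\mathrm S}g(\cdot,\Phi_{tr}^s)<0$. By (5.3), also $F(s)<F(\hat\Xi,\hat I_e)$. In Cases II and III, $\|y^s-\hat y\|_{L^\infty(\Omega_T)}<\delta_0$ as well.

In situation (a), the pairs $(\Xi^s,I_e^s)$ are thus feasible for the original problem. They converge to $(\hat\Xi,\hat I_e)$ in $\mathrm X\times L^\infty(\mathrm H)$, which contradicts minimality.

In situation (b), fix such an $s$ with $sT\leqslant\epsilon$ and $C\sqrt s\leqslant\epsilon$. For large $n$, the pairs $(\Xi^n,I_e^n)$ from Proposition 3.4 inherit the strict inequalities above. So they are feasible and have a smaller objective value. This is again a contradiction.

• **Step 3.** *Separation.* If $\mathrm S=\emptyset$, Step 2 says that $\mathcal D(\pi)\geqslant0$ for all $\pi$. We then put $\lambda_0=1$ and $\nu=0$.

Otherwise, consider the set of all points $(\mathcal D(\pi),\,\hat g+\hat g_\varphi z_\pi)\in\mathbb R\times C(\mathrm S)$. It is convex: a convex combination of two points is obtained by joining the two families and rescaling their weights. By Step 2, it misses the open convex cone of strictly negative pairs. The Hahn-Banach and Riesz theorems provide $\lambda_0\geqslant0$ and $\nu\geqslant0$, not both zero, with

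$$\lambda_0\mathcal D(\pi)+\int_{\mathrm S}(\hat g+\hat g_\varphi z_\pi)\,d\nu\geqslant0\quad\text{for all }\pi.\tag{5.4}$$

Zero weights give $\int_{\mathrm S}\hat g\,d\nu\geqslant0$. As $\hat g\leqslant0$, this integral vanishes.

• **Step 4.** *The pointwise conditions.* Apply (5.4) to a single pair $(\theta,J)$ and insert (4.4). We obtain

$$\int_0^T\theta(t)\Big(\lambda_0\,d(t,J)-\int P_2(t)\,(J-\hat I_e(t))\,d\mathfrak m\Big)dt\geqslant0$$

for all $\theta\in C_c^1(0,T)$ with $0\leqslant\theta\leqslant1$. The expression in parentheses is integrable in $t$. Hence it is nonnegative outside a null set, which may depend on $J$.

Let $J$ run through a countable $\mathrm H$-dense subset of $\mathrm U$. For almost every $t$, we have $P_2(t)\in L^1(\mathfrak m)$. Since $\mathrm U$ is bounded in $L^\infty(\mathfrak m)$, the expression is then $\mathrm H$-continuous on $\mathrm U$. This proves (1.8) and (1.9), respectively.

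• **Step 5.** *Normality.* Let $I_e$ and $z$ be as in the last assertion, and suppose that $\lambda_0=0$. Insert $J=I_e(t)$ into the pointwise condition and integrate over $t$. By (4.4), $\int_{\mathrm S}\hat g_\varphi z\,d\nu\geqslant0$. Hence $\int_{\mathrm S}(\hat g+\hat g_\varphi z)\,d\nu\geqslant0$. The integrand is strictly negative, so $\nu=0$. This is a contradiction. Thus $\lambda_0>0$, and we divide all multipliers by it. ∎

**Proof of Corollary 5.3.** Fix $t$ such that (1.8) holds, and write $\hat I_e(t)=Q\hat J$ with $|\hat J|\leqslant R$. Since $Q$ is an orthogonal projection in $L^2(\Omega_{con})$,

$$\int_{\Omega_{con}}\big(\mu Q\hat J-QP_2(t)\big)(J-\hat J)\,dx\geqslant0\quad\text{whenever }|J|\leqslant R.$$

The first factor equals $\mu(\hat J-P_2(t)/\mu+c(t))$, where $c(t)$ is the mean value of $P_2(t)/\mu-\hat J$ over $\Omega_{con}$. Hence $\hat J=\operatorname{Proj}_{[-R,R]}(P_2(t)/\mu-c(t))$. The gradient bound follows from the chain rule for truncations, and the last assertion from Theorem 4.1, 1). ∎
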